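# Automatic Smoothing of Kernel Density Estimates with Regret of Order 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy of a kernel density estimate depends on a smoothing parameter whose best value is unknown. We determine the cost of choosing it from the data. We consider the cosine estimator on the sphere $S^d$, and a class of non-negative kernels on $\mathbb{R}^d$ that includes the Gaussian kernel and, on the line, the Epanechnikov kernel. We propose averaging two estimates, one selected by cross-validation and one by a modified score. For every bounded density $f$, the expected integrated square error of this average exceeds that of the best parameter in hindsight by at most $C\|f\|_\infty/n$, provided $n\ge n_0$. Here $C$ and $n_0$ depend only on the kernel and the dimension, and no smoothness is assumed. For the cosine estimator we show that no method improves the order $1/n$. We also show that two exponents are necessary: over densities bounded by 2, the best rule that selects a single exponent has worst case excess of order $n^{-1/2}$.

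**Key words:** Probability density, kernel method, cross-validation, bandwidth selection, oracle inequality, directional data.

**AMS Subject Classifications:** 62G07, 62G05, 62H11, 65Y20.

## 1 Introduction

A kernel estimate of a density $f$, based on i.i.d. observations $X_1,\dots,X_n$, has the form

$$f_m(x)=\frac1n\sum_{i=1}^n K_m(x,X_i).$$

On $\mathbb{R}^d$ the parameter $m$ is the reciprocal of the window width. On the circle and the sphere, Eğecioğlu and Srinivasan [8] took $K_m$ proportional to $\cos^{2m}$ of half the angle between its arguments, so that $f_m$ can be evaluated from a table of moments. They proved consistency, fitted an empirical formula for $m$, and left open the automatic choice of the best exponent.

Write $L_m=\|f_m-f\|^2$ for the integrated square error, $R_m=EL_m$ for its mean (the MISE), and $R_*=\min_mR_m$. We measure a procedure $\tilde f$ by its *regret*

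$$E\Big(\|\tilde f-f\|^2-\min_m L_m\Big).$$

The minimum is taken with knowledge of both $f$ and the sample. A bound on the regret is therefore also a bound on $E\|\tilde f-f\|^2-R_*$.

The classical procedure is the cross-validation of Rudemo [18] and Bowman [5], which minimizes

$$\mathrm{CV}_m=\|f_m\|^2-2W_m,\qquad W_m=\frac1{n(n-1)}\sum_{i\ne j}K_m(X_i,X_j).$$

Stone [19] proved under boundedness assumptions that its error is asymptotic to $\min_mL_m$. For a fixed smooth density, Hall and Marron [10] showed that the difference is of order $1/n$ in probability.

The finite sample bounds known to us that need no smoothness are weaker. Those of [9, 13, 14], and of [16] on the sphere, multiply the optimal error by a factor larger than one and add a remainder. Dalelane [7], who optimizes over a larger class of kernels, obtains a factor $1+O(n^{-\delta})$ and a remainder $O(n^{\delta-1}\log^{5/2}n)$. Aggregation [2, 17] gives the factor one for a list of fixed functions. Applied to kernel estimates it requires splitting the sample, which changes the benchmark.

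We propose the following rule:

$$a=\arg\min_m \mathrm{CV}_m,\qquad b=\arg\min_m\Big\{\mathrm{CV}_m-\tfrac14\|f_m-f_a\|^2\Big\},\qquad \hat f=\frac{f_a+f_b}{2}. \tag{1}$$

The second step looks for an estimate that scores almost as well as $f_a$ but lies far from it. Both minima are taken over all $m\geq0$, with ties going to the smallest value. The rule needs no grid, pilot estimate, sample splitting or bound on $f$. For the kernels of section 2, every bounded $f$, and $n\ge n_0$, we prove that

$$E\|\hat f-f\|^2\ \le\ E\min_m\|f_m-f\|^2+\frac{C\,\|f\|_\infty}{n}, \tag{2}$$

where $C$ and $n_0$ depend only on the kernel and on $d$.

The closest earlier results concern regression with Gaussian noise. Kneip [12] analyzed selection among *ordered* linear smoothers. Bellec and Yang [3] showed that a convex combination of such smoothers matches the best expected risk up to a constant times the noise variance. We borrow their use of the ordering to control fluctuations. The idea of improving an empirical minimizer by moving toward a second candidate is Audibert's [1], and a midpoint version appears in [11]. Three further difficulties arise here. The noise is a $U$-process with heavy tails at small window widths, the benchmark is random, and kernels such as Epanechnikov's are not ordered.

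In section 2 we define the kernel families and find a substitute for the ordering. Section 3 bounds the fluctuations of the scores. In section 4 we prove (2) (Theorem 1) and bound the regret of cross-validation itself (Theorem 2). Section 5 shows, for the cosine estimator, that the order $1/n$ is optimal (Theorem 3) and that no single exponent attains it (Theorem 4). In section 6 we compute (1), with the exponent capped at $M$, from one moment table (Theorem 5). Conclusions are given in section 7.

## 2 Kernel families on $S^d$ and $\mathbb{R}^d$

Throughout, $n\ge2$ and $B=\|f\|_\infty<\infty$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, so that $\|f\|^2\le B$. We identify a kernel $A$ with its integral operator. For an invariant kernel we put $|A|_2^2=\int A(x,y)^2dy$, which does not depend on $x$, and we write $v_m=|K_m|_2^2$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the family.

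**The cosine family.** Give $S^d$, $d\geq 1$, its uniform probability measure. For $m=0,1,2,\dots$ let

$$K_m(x,y)=\kappa_m\Big(\frac{1+x\cdot y}{2}\Big)^m,\qquad \kappa_m=\prod_{j=0}^{m-1}\frac{j+d}{j+d/2}\asymp(m+1)^{d/2}.$$

This is the estimator of [8]. Using surface area instead would multiply both sides of (2) by the same constant. The operator $K_m$ is the de la Vallée Poussin mean [4]. It multiplies spherical harmonics of degree $\ell$ by

$$\lambda_{m,\ell}=\prod_{j=0}^{\ell-1}\frac{(m-j)_+}{m+d+j}. \tag{3}$$

These numbers lie in $[0,1]$, are non-decreasing in $m$, and are non-increasing in $\ell$.

**Scale families.** Let $K$ be a probability density on $\mathbb{R}^d$ with finite variance that is a non-increasing function of $|x|$. Assume that $K$ is Lipschitz, that $|x||\nabla K(x)|$ is bounded, and that its Fourier transform satisfies

$$|\hat K(\omega)|+|\nabla\hat K(\omega)|=O(|\omega|^{-q})\quad\text{for some } q>\max(d,\,1+d/2).$$

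For real $m\ge0$ let $K_m(x,y)=m^dK(m(x-y))$, so that $K_0=0$. Put $\kappa_m=c_Km^d$, where $c_K=K(0)+\sup|x||\nabla K(x)|/d$.

The Gaussian kernel qualifies in every dimension. So does the normalized kernel $(1-|x|^2)_+^p$ when $p\ge1$ and $p>(d-1)/2$. On the line, the triangular, Epanechnikov and biweight kernels qualify with $q=2$, as does the cubic spline used for comparison in [8].

Both kinds of family have the following properties.

* **(P1)** The $K_m$ are symmetric and commute, $0\le K_m(x,y)\le\kappa_m$, and $\int K_m(x,y)dy\le1$. In particular they are contractions of $L^2$ and of $L^\infty$.
* **(P2)** For $k\le m$ we have $|K_m(x,y)-K_k(x,y)|\le\kappa_m-\kappa_k$. Also, $K_m(x,y)/\kappa_m$ is non-increasing in $m>0$.
* **(P3)** There is a constant $\gamma$ with $v_m\le\kappa_m\le\gamma v_m$.

For a scale family, the inequality in (P2) follows by differentiating in $m$, and $\gamma=c_K/\|K\|^2$. For the cosine family, $K_m-K_k$ is positive semidefinite by (3), so it is bounded by its value on the diagonal. Moreover

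$$\frac{\kappa_m}{v_m}=\frac{\kappa_{2m}}{\kappa_m}\le\exp\Big(\frac d2\sum_{j=m}^{2m-1}\frac1{j+1/2}\Big)\le2^{d/2}.$$

Since the kernels are non-negative, $\|f_m\|^2\ge v_m/n$. Thus

$$\kappa_m\le\gamma n\|f_m\|^2. \tag{4}$$

The functions $R_m$ and $L_m$ are continuous in $m$ and tend to infinity by (4). Let $*$ denote any minimizer of $R_m$, and let $o$ be the smallest minimizer of $L_m$. Since $L_0=R_0\le B$, both $E\|f_*\|^2$ and $\|f_o\|^2$ are at most $4B$. Hence

$$\kappa_*,\ \kappa_o\le4\gamma nB. \tag{5}$$

Direct computation gives

$$R_m=\|K_mf-f\|^2+\frac{v_m-\|K_mf\|^2}{n}, \tag{6}$$

where the last term lies in $[0,v_m/n]$, and

$$D(k,m):=E\|f_m-f_k\|^2=\Big(1-\frac1n\Big)\|(K_m-K_k)f\|^2+\frac{|K_m-K_k|_2^2}{n}. \tag{7}$$

Call a function $\Gamma\geq 0$ *superadditive* if $\Gamma(k,l)+\Gamma(l,m)\le\Gamma(k,m)$ whenever $k\le l\le m$. When $\hat K$ oscillates, $D$ need not be superadditive. The next lemma shows that the defect is controlled by the excess risk.

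**Lemma 1** *There are a constant $C_0$, depending only on the family, and a superadditive function $\Gamma$ such that for $k\le m$*

$$D(k,m)\le\Gamma(k,m)\le C_0\big(D(k,m)+R_k-R_*\big).$$

*For the cosine family we may take $\Gamma=D$ and $C_0=1$.*

**Proof** In the cosine case, (7) is a sum of the terms $(\lambda_{m,\ell}-\lambda_{k,\ell})^2$ with non-negative weights. Each term is superadditive because (3) is monotone in $m$.

For a scale family write $\hat K(\omega)=\phi(|\omega|)$. Let $F$ and $\tau$ be the images of $(2\pi)^{-d}|\mathcal Ff(\omega)|^2d\omega$ and $(2\pi)^{-d}d\omega$ under $\omega\mapsto r=|\omega|$, where $\mathcal Ff$ is the Fourier transform of $f$. Define

$$\Gamma(k,m)=\int\Big(\int_k^m|\partial_t\phi(r/t)|\,dt\Big)^2\,d\Big(F+\frac{\tau}{n}\Big)(r).$$

This function is superadditive, and it dominates $D$ by Plancherel's theorem. It remains to prove the upper bound. We may assume $k>0$, since the case $k=0$ follows in the limit.

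*Step 1: an average over scales removes the oscillation.* Put $\chi=2\phi-\phi^2$. Since $K$ is a density with finite variance,

$$c_1\min(r^4,1)\le1-\chi(r)=(1-\phi(r))^2\le Cr^4,\qquad|\phi'(r)|\le Cr.$$

Fix $\delta_0>0$ with $d+\delta_0<\min(q,2q-2)$. For $0<\delta\le\delta_0$ put $\alpha=d+\delta$. Let $Z$ have density $c_\delta|z|^\delta e^{-|z|^2/2}$ on $\mathbb{R}^d$, and set $\psi(s)=E\chi(s|Z|)$. Then $1-\psi(s)\le Cs^4$ uniformly in $\delta$. So there is an $s_0>0$, independent of $\delta$, with

$$1-\psi(s)\le\frac{c_1}2\,(s/s_0)^4.$$

A change of variable gives

$$\psi(s)=c_\delta\, s^{-\alpha}\int\chi(|\omega|)\,|\omega|^\delta e^{-|\omega|^2/(2s^2)}d\omega .$$

At $\delta=0$ this integral equals $(2\pi)^d\int(2K-K*K)G_s$, where $G_s$ is the centered normal density with covariance $s^{-2}I$. Both $K$ and $G_s$ are radially non-increasing, so $K*G_s$ is largest at the origin. Therefore $\int(K*K)G_s\le\int KG_s$, and for $s\ge s_0$ the integral is at least $(2\pi)^d\int KG_{s_0}>0$.

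Passing to $\delta>0$ changes the integral by at most $\int|\chi(|\omega|)|\,\big||\omega|^\delta-1\big|\,d\omega$, which tends to 0 with $\delta$. We can thus fix $\delta>0$ so that $\psi(s)\ge c_2s^{-\alpha}$ for all $s\ge s_0$.

*Step 2: comparison with narrower windows.* Choose $C_2$ with $|\chi(r)|\le C_2r^{-\alpha}$ for all $r$. Then choose $J$ with $Js_0\ge1$ and $c_2J^\alpha\ge C_2+1$. We claim that

$$\psi\Big(\frac r{Jm}\Big)-\chi\Big(\frac rk\Big)\ge c\,w(r),\qquad w(r):=\min\big\{(r/k)^4,\,1,\,(m/r)^\alpha\big\}. \tag{8}$$

Let $s=r/(Jm)$. If $s\le s_0$, then $s/s_0\le\min(r/k,1)$, so the left side is at least $\frac{c_1}2\min((r/k)^4,1)$. If $s>s_0$, it is at least $c_2J^\alpha(m/r)^\alpha-C_2(k/r)^\alpha\ge(m/r)^\alpha$. This proves (8).

Now integrate (8) against $F$ and put $l=Jm/|Z|$. By (6), and since $R_l\ge R_*$,

$$c\int w\,dF\le\|K_kf-f\|^2-E\|K_lf-f\|^2\le R_k-R_*+\frac{Ev_l}{n}.$$

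Because $\delta>0$, we have $E|Z|^{-d}<\infty$, so $Ev_l\le Cm^d$. For the same reason $\int w\,d\tau\le Cm^d$. Hence

$$\int w\,d\Big(F+\frac\tau n\Big)\le C\Big(R_k-R_*+\frac{m^d}n\Big). \tag{9}$$

*Step 3: the bound on $\Gamma$.* Since $q-1\geq\alpha/2$,

$$t\,|\partial_t\phi(r/t)|\le C\min\{(r/t)^2,(t/r)^{\alpha/2}\}.$$

This minimum is a two-sided exponential in $\log t$, and its largest value on $[k,m]$ is $w(r)^{1/2}$. Put $\Lambda=\min(1,\log(m/k))$. The inner integral in $\Gamma$ is then at most $C\Lambda\, w(r)^{1/2}$, and (9) gives

$$\Gamma(k,m)\le C\Lambda^2\big(R_k-R_*+m^d/n\big).$$

Finally, $|K_1-K_t|_2^2$ is positive and continuous for $t\in[0,1)$. By Fatou's lemma its ratio to $\log^2t$ has lower limit at least $\int r^2\phi'(r)^2d\tau>0$ as $t\to1$. Scaling gives $|K_m-K_k|_2^2\ge c\Lambda^2m^d$. By (7), $\Lambda^2m^d/n\le CD(k,m)$, and the lemma follows. □

## 3 Uniform bounds for the fluctuations

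All the quantities we need are combinations of the four processes

$$W_m,\qquad\|f_m\|^2,\qquad\langle f_m,f_*\rangle,\qquad\langle f_m,f\rangle. \tag{10}$$

We first bound their increments and then make the bound uniform in $m$.

**Lemma 2** *Let $P_m$ be one of the processes (10), and let $\bar P_m=P_m-EP_m$. There is an absolute constant $C$ such that for $k\le m$*

$$E(\bar P_m-\bar P_k)^4\le C\Big(\frac{B\,D(k,m)}n+\frac{(\kappa_m-\kappa_k)^2}{n^4}\Big)^2.$$

**Proof** Write $D=D(k,m)$. Let $A=T(K_m-K_k)$, where $T$ is the identity, $(K_k+K_m)/2$, or $K_*$. Put $g=Af$. By (P1), (P2) and (7),

$$\|g\|^2\le2D,\qquad|A|_2^2\le nD,\qquad\sup|A(x,y)|\le\kappa_m-\kappa_k.$$

The diagonal terms $A(X_i,X_i)$ are not random. So for the first three processes, $\bar P_m-\bar P_k$ is a multiple, by a factor at most 2, of the centered $U$-statistic with kernel $A$. This statistic equals

$$2\bar g+\binom n2^{-1}\sum_{i<j}h(X_i,X_j),$$

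where

$$\bar g=\frac1n\sum_i\big(g(X_i)-Eg(X_1)\big),\qquad h(x,y)=A(x,y)-g(x)-g(y)+Eg(X_1).$$

For the fourth process the increment is $\bar g$, with $T$ the identity.

We have $Eg(X_1)^2\le2BD$ and $\sup g^2\le|A|_2^2\|f\|^2\le nBD$. Therefore

$$E\bar g^4\le\frac{3(Eg(X_1)^2)^2}{n^2}+\frac{16\,Eg(X_1)^4}{n^3}\le C\Big(\frac{BD}n\Big)^2.$$

Next, $Eh(x,X_1)=0$ for every $x$. Jensen's inequality gives $Eg(X_1)^2\le B|A|_2^2$, so $Eh(x,X_1)^2\le s:=4nBD$ for every $x$.

Expand $E(\sum_eh_e)^4$, where $e$ runs over pairs of indices. A term vanishes if some index occurs in only one factor. The remaining terms involve at most four indices, so there are at most $Cn^4$ of them. Of these, $\binom n2$ have the form $Eh_e^4\le s\sup h^2$.

In every other remaining term, no pair occurs more than twice. Its four factors can then be grouped into two products $h_eh_{e'}$, each with $e\ne e'$. Since $Eh_e^2h_{e'}^2\le s^2$, the term is at most $s^2$ by the Cauchy–Schwarz inequality. Thus

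$$E\Big(\sum_eh_e\Big)^4\le C\big(n^4s^2+n^2s(\kappa_m-\kappa_k)^2\big).$$

Dividing by $\binom n2^4$ completes the proof. □

We measure the distance of $m$ from the optimum by

$$N_m=E\|f_m-f_*\|^2+R_m-R_*.$$

The triangle inequality gives

$$N_m\le3(R_m-R_*)+4R_*. \tag{11}$$

**Lemma 3** *Let $I$ be a non-random set of indices that contains $*$, with $\kappa_m\le\bar\kappa$ on $I$. Put $\beta=B/n+\bar\kappa/n^2$, and let $0<\epsilon\le1$. There is a random variable $\xi\ge0$ with $E\xi\le C\beta/\epsilon$ such that, for all $m\in I$, each of*

$$\mathrm{CV}_m-\mathrm{CV}_*,\qquad L_m-L_*,\qquad\|f_m-f_*\|^2,\qquad W_m-W_* \tag{12}$$

*differs from its expectation by at most $\epsilon N_m+\xi$. The constant $C$ depends only on $C_0$.*

**Proof** We use the maximal inequality of Móricz [15]: if $g$ is superadditive and $E(S_j-S_i)^4\le g(i,j)^2$ for $0\le i\le j\le p$, then $E\max_j(S_j-S_0)^4\le Cg(0,p)^2$ with $C$ absolute.

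Let $H_m=\bar P_m-\bar P_*$ for one of the processes (10). By Lemmas 1 and 2, the inequality applies with a constant multiple of the superadditive function

$$\frac{B\,\Gamma(k,m)}{n}+\frac{(\kappa_m-\kappa_k)^2}{n^4}.$$

Between $m$ and $*$ this function is at most $C_0\beta N_m+\beta^2$. Apply the inequality on each side of $*$, first to finite sets of indices and then, by continuity, in general. For $u\ge\beta$ we obtain

$$E\sup\{H_m^4:\ m\in I,\ N_m\le u\}\le C\beta^2u^2.$$

Let $\xi_P=\sup_{m\in I}(3|H_m|-\epsilon N_m)$, which is non-negative, and let $x\ge\beta/\epsilon$. If $\xi_P>x$, take $m$ with $3|H_m|>x+\epsilon N_m$, and take the least $j\ge0$ with $\epsilon N_m\le2^jx$. Then $3|H_m|>2^{j-1}x$. Hence

$$\Pr[\xi_P>x]\le C\sum_{j\ge0}\frac{\beta^2(2^jx/\epsilon)^2}{(2^jx)^4}\le C\Big(\frac{\beta}{\epsilon x}\Big)^2.$$

Integrating gives $E\xi_P\le C\beta/\epsilon$.

Each quantity in (12) is a combination of the increments $P_m-P_*$ whose coefficients have total absolute value at most 3. We take $\xi$ to be the largest of the four variables $\xi_P$. □

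## 4 Regret on $S^d$ and $\mathbb{R}^d$

The first two quantities in (12) both have expectation $R_m-R_*$. We first show that the averaging in (1) absorbs the terms $\epsilon N_m$. We then show that very large values of $m$ are rarely selected.

**Lemma 4** *Take $\epsilon=1/416$ in Lemma 3. Whenever $a,b,o\in I$, we have $\|\hat f-f\|^2\le L_o+5\xi$.*

**Proof** Write $Q_{km}=\|f_k-f_m\|^2$ and $Q=Q_{ab}+Q_{ao}$. Adding two of the bounds of Lemma 3 gives, for $m\in I$,

$$N_m\le2(Q_{m*}+\mathrm{CV}_m-\mathrm{CV}_*)+4\xi,\qquad N_m\le2(Q_{m*}+L_m-L_*)+4\xi. \tag{13}$$

By (1), every $m$ satisfies

$$\mathrm{CV}_a\le\mathrm{CV}_b\le\mathrm{CV}_m+\tfrac14Q_{ab}-\tfrac14Q_{am}. \tag{14}$$

Take $m=*$ in (14). Since $R_a\ge R_*$, we get

$$Q_{a*}\le Q_{ab}+4(\mathrm{CV}_*-\mathrm{CV}_a)\le Q+4\epsilon N_a+4\xi.$$

By (13), $N_a\le2Q_{a*}+4\xi$. It follows that $Q_{a*}\le2Q+10\xi$, and then that $Q_{b*}$ and $Q_{o*}$ are at most $6Q+20\xi$. Also $\mathrm{CV}_b-\mathrm{CV}_*\le Q/4$ and $L_o\le L_*$. So (13) yields

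$$N_a,\ N_b,\ N_o\le13Q+44\xi. \tag{15}$$

Now take $m=o$ in (14) and use $\mathrm{CV}_a\le\mathrm{CV}_o$. This gives

$$\tfrac12(\mathrm{CV}_a+\mathrm{CV}_b)-\tfrac14Q_{ab}-\mathrm{CV}_o\le-\tfrac18Q.$$

By the parallelogram law, $\|\hat f-f\|^2=\frac12(L_a+L_b)-\frac14Q_{ab}$. By Lemma 3, $L_m-\mathrm{CV}_m$ differs from $L_*-\mathrm{CV}_*$ by at most $2\epsilon N_m+2\xi$. Using (15),

$$\|\hat f-f\|^2-L_o\le-\tfrac18Q+4\epsilon(13Q+44\xi)+4\xi\le5\xi.\qquad\square$$

**Lemma 5** *Let $\eta=1/(8\gamma)$ and $V=\sup_m(W_m-\eta\kappa_m/n)$. There is a constant $C_1\ge1$ such that $E(V-C_1B)_+\le CB/n$ whenever $n\ge n_0:=1+16\gamma$.*

**Proof** Note that $EW_m\le B$ for all $m$. First let $I=\{m:\kappa_m\le16\gamma nB\}$, which contains $0$ and $*$ by (5). On $I$ we have $N_m\le CB$, by (6) and (11). Apply Lemma 3 with $\epsilon=1$, at $m$ and at $0$. Since $W_0$ is not random,

$$\sup_{m\in I}W_m\le C_1B+2\xi,\qquad E\xi\le CB/n.$$

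Cover the other indices by the blocks on which $\kappa_m/(16\gamma nB)$ lies in $[2^j,2^{j+1})$, $j\ge0$. Let $k$ be the least element of a non-empty block. By (P2), every $m$ in the block satisfies

$$W_m-\eta\kappa_m/n\le2V_k,\qquad V_k:=(W_k-\eta\kappa_k/n)_+.$$

It suffices to show that the sum of $EV_k$ over the blocks is at most $CB/n$.

Suppose $\kappa_k\le n^2B$. Since $D(0,k)\le2R_0+2R_k\le C\kappa_k/n$, Lemma 2 gives $E(W_k-EW_k)^4\le C(B\kappa_k/n^2)^2$. Also $EW_k\le\eta\kappa_k/(2n)$. Hence

$$EV_k\le\frac{E(W_k-EW_k)^4}{(\eta\kappa_k/(2n))^3}\le\frac{CB^2}{n\kappa_k}.$$

These terms sum to at most $CB/n^2$.

Suppose $\kappa_k>n^2B$. For a pair $e=\{i,j\}$ put $t_e=K_k(X_i,X_j)/\kappa_k\in[0,1]$. Let $T=\sum_et_e$ and $z=\eta(n-1)/2\ge1$. Then

$$(T-z)_+\le\frac{T(T-1)_+}{z}\le\frac1z\sum_{e\ne e'}t_et_{e'}.$$

For $e\ne e'$ we have $Et_et_{e'}\le(B/\kappa_k)^2$, by integrating first over an index of $e'$ that is not in $e$. Therefore

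$$EV_k=\kappa_k\binom n2^{-1}E(T-z)_+\le\frac{nB^2}{\eta\kappa_k}.$$

These terms sum to at most $CB/n$. □

**Theorem 1** *Consider the cosine family on $S^d$, or a scale family on $\mathbb{R}^d$ satisfying the conditions of section 2. Suppose $f$ is bounded and $n\ge n_0$. Then the minima in (1) exist almost surely, and*

$$E\Big(\|\hat f-f\|^2-\min_m\|f_m-f\|^2\Big)_+\le\frac{C\|f\|_\infty}{n},$$

*where $C$ and $n_0$ depend only on the family.*

**Proof** By Lemma 5, $V$ is almost surely finite. By (4),

$$W_m\le V+\tfrac18\|f_m\|^2.$$

The estimates are non-negative, so $\|f_m-f_a\|^2\le\|f_m\|^2+\|f_a\|^2$. Both criteria in (1) therefore tend to infinity with $m$. They are continuous, so the minima exist.

Let $k$ be whichever of $a,b$ has the larger value of $\|f_k\|$. We have $\mathrm{CV}_a\le\mathrm{CV}_0\le0$ and $\mathrm{CV}_b\le\mathrm{CV}_a+\frac14\|f_a-f_b\|^2$. In either case $\mathrm{CV}_k\le\frac12\|f_k\|^2$, which means that

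$$\|f_k\|^2\le4W_k\le4V+\tfrac12\|f_k\|^2.$$

Thus

$$\|f_a\|^2,\ \|f_b\|^2\le8V. \tag{16}$$

Let $I=\{m:\kappa_m\le16\gamma C_1nB\}$. If $V\le2C_1B$, then $a,b,o\in I$ by (4), (5) and (16). Lemma 4 then bounds the excess error by $5\xi$, and $E\xi\le CB/n$. If $V>2C_1B$, then

$$\|\hat f-f\|^2\le\|\hat f\|^2+\|f\|^2\le8V+B\le18(V-C_1B). \tag{17}$$

Lemma 5 completes the proof. □

**Remark** The estimate $\hat f$ is a probability density. On $\mathbb{R}^d$ this requires $a,b>0$. As $m\to0$ we have $W_m\sim K_m(x,x)$, while $\|f_m\|^2$ and $\langle f_m,f_a\rangle$ are at most $K_m(x,x)$. So both criteria in (1) are smaller at small positive $m$ than at $m=0$.

The same lemmas give a bound for ordinary cross-validation with no logarithmic factors.

**Theorem 2** *Under the assumptions of Theorem 1, for every minimizer $*$ of the MISE,*

$$E(L_a-L_o)+E(L_*-L_o)\le C\Big(\sqrt{\frac{BR_*}n}+\frac Bn\Big).$$

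**Proof** Use the set $I$ of the preceding proof, and apply Lemma 3 with $\epsilon\le1/6$. Let $m=o$, or let $m=a$ on the event $V\le2C_1B$. Since $L_o\le L_*$ and $\mathrm{CV}_a\le\mathrm{CV}_*$, we have $R_m-R_*\le\epsilon N_m+\xi$. By (11), $N_m\le8R_*+6\xi$. Hence

$$|L_m-L_*|\le2(\epsilon N_m+\xi)\le16\epsilon R_*+4\xi.$$

The right side has expectation at most $16\epsilon R_*+CB/(n\epsilon)$. On the event $V>2C_1B$, the bound (17) holds for $L_a$ as well. Now take $\epsilon=\min\{1/6,\sqrt{B/(nR_*)}\}$. □

## 5 Lower bounds on $S^d$

In this section the family is the cosine family, and constants depend only on $d$. The first bound applies to arbitrary estimators, and it holds even for the weaker benchmark $R_*$. Its proof is the constrained risk argument of Brown and Low [6].

**Theorem 3** *For $n\ge C$ and every estimator $\tilde f$, there is a density $f\le2$ with $R_*\le C/n$ such that $E\|\tilde f-f\|^2\ge R_*+c/n$.*

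**Proof** Let $t=16v_{3d}$, and let $p=1+\theta x_1$ with $\|p-1\|^2=t/n$. For $n\ge(d+1)t$ this is a density bounded by 2. Since $\lambda_{3d,1}=3/4$, formula (6) gives $R_*\le t/(8n)$ for $p$. For the uniform density, $R_*=0$.

If $E\|\tilde f-1\|^2>te^{-t}/(4n)$ under the uniform density, we are done. Otherwise, note that the likelihood ratio of the sample has second moment $(1+t/n)^n\le e^t$. The Cauchy–Schwarz inequality gives $E_p\|\tilde f-1\|\le\frac12\sqrt{t/n}$. Hence $E_p\|\tilde f-p\|^2\ge t/(4n)$. □

Next we show that Theorem 2 is optimal among rules that select one exponent. We construct a density whose MISE has two widely separated global minima, and then break the tie by a perturbation too small to detect reliably.

**Theorem 4** *Suppose $C/n\le r\le1$. For every data-dependent exponent $\tilde m$ there is a smooth density $f\le2$ with $R_*\le r$ such that*

$$E\Big(L_{\tilde m}-\min_mL_m\Big)\ge c\sqrt{r/n}.$$

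**Proof** *Step 1: a tie.* Let $\varphi$ be the polar angle of $(x_1,x_2)$. Fix a smooth function $\zeta$ with values in $[0,1]$ that vanishes on $[0,1/4]$ and equals 1 on $[1/2,1]$. For an integer $\ell\ge2$ put

$$Y(x)=\zeta(x_1^2+x_2^2)\cos\ell\varphi,\qquad p_\theta=1+\theta Y.$$

Then $|Y|\le1$, the norm $\|Y\|>0$ does not depend on $\ell$, and $Y$ has Lipschitz constant at most $C\ell$. Also $Y$ is orthogonal to all polynomials of degree less than $\ell$.

Let $u_m=\langle Y,K_mY\rangle$. By (3), for $m\ge1$,

$$0\le u_m\le\lambda_{m,\ell}\le e^{-\ell^2/(4m)}. \tag{18}$$

Since $\int K_m(x,y)|x-y|^2dy=2d/(m+d)$, we also have

$$\|Y\|^2-u_m=\frac12\iint K_m(x,y)\big(Y(x)-Y(y)\big)^2dx\,dy\le\frac{C\ell^2}m. \tag{19}$$

For $f=p_\theta$, formula (6) reads

$$R_m-R_0=\frac{v_m-1}n-\theta^2w_m,\qquad w_m=2u_m-\Big(1-\frac1n\Big)\|K_mY\|^2\in[u_m,2u_m].$$

Define $\theta_0>0$ by letting $n\theta_0^2$ be the minimum of $(v_m-1)/w_m$ over those $m$ with $w_m>0$, and let $k$ attain it. At $\theta=\theta_0$ both $0$ and $k$ minimize the MISE.

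We have $v_m-1\asymp m^{d/2}$ for $m\ge1$. Taking $m$ to be a large multiple of $\ell^2$ in (19) gives $n\theta_0^2\le C\ell^d$. On the other hand, with $s=k/\ell^2$, inequality (18) gives $n\theta_0^2\ge c\,\ell^ds^{d/2}e^{1/(4s)}$. The function $s^{d/2}e^{1/(4s)}$ has a positive minimum and tends to infinity as $s\to0$. Consequently

$$n\theta_0^2\asymp\ell^d,\qquad k\ge c\ell^2,\qquad u_k\ge\frac{v_k-1}{2n\theta_0^2}\ge c.$$

Take $\ell=\lfloor c_3(nr)^{1/d}\rfloor$, with $c_3$ small enough that $16\theta_0^2\le r$. When $nr$ is large, $\ell\ge2$ and $\theta_0^2\asymp r$. For $0\le\theta\le2\theta_0$ we then have $1/2\le p_\theta\le3/2$ and $R_*\le R_0\le r$.

*Step 2: breaking the tie.* Let $\theta_\pm=\theta_0\pm t/\sqrt n$, where the constant $t$ is chosen below. Write $\rho_+(m)$, $\rho_-(m)$ and $\rho_0(m)$ for the values of

$$\|f_m-p_\theta\|^2-\min_l\|f_l-p_\theta\|^2$$

at $\theta_+$, $\theta_-$ and $\theta_0$. All three are functions of the same sample. We have

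$$\|f_m-p_\theta\|^2=\|f_m-1\|^2-2\theta\langle f_m,Y\rangle+\theta^2\|Y\|^2.$$

Compare $m$ with $k$ at $\theta_+$, compare $m$ with $0$ at $\theta_-$, and add. The terms in $\langle f_m,Y\rangle$ that come from the perturbation cancel, and every $m$ satisfies

$$\rho_+(m)+\rho_-(m)\ge\frac{2t}{\sqrt n}\langle f_k,Y\rangle-\rho_0(k)-\rho_0(0). \tag{20}$$

Let the sample be drawn from $p_{\theta_0}$. Then $\langle f_k,Y\rangle$ has mean $\theta_0u_k\ge c\theta_0$ and variance at most $2/n$. Theorem 2, applied with $*=0$ and with $*=k$, gives

$$E\big(\rho_0(k)+\rho_0(0)\big)\le C\theta_0/\sqrt n.$$

Choose $t$ to be a sufficiently large constant, and let $nr$ be sufficiently large. Then $t/\sqrt n\le\theta_0$. By the inequalities of Chebyshev and Markov, the right side of (20) exceeds $\theta_0/\sqrt n$ with probability at least $1/2$. So for one choice of sign, the event

$$\mathcal A=\big\{\rho_\pm(\tilde m)\ge\theta_0/(2\sqrt n)\big\}$$

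has probability at least $1/4$.

Finally, $\int p_{\theta_0}^2/p_{\theta_\pm}\le1+2t^2/n$. By the Cauchy–Schwarz inequality, $\mathcal A$ has probability at least $e^{-2t^2}/16$ when the sample is drawn from $p_{\theta_\pm}$. The regret at this density is therefore at least $c\theta_0/\sqrt n$, which is of order $\sqrt{r/n}$. □

**Remark** Theorems 1–4 determine the minimax regret over the densities with $f\le2$ and $R_*\le r$, for $C/n\le r\le1$. It has order $\sqrt{r/n}$ for rules that select one exponent, and order $1/n$ for arbitrary estimators. When $r=1$, this class contains every density bounded by 2.

The gap persists under smoothness. For $r=n^{-4/(d+4)}$, the densities in the proof have second derivatives bounded uniformly in $n$. On the circle every single exponent rule then has worst case regret at least $cn^{-9/10}$.

## 6 Efficient computation of the exponents

The algorithm of [8] evaluates a cosine estimate of exponent $M$ at all the observations in $O(M^{d+1}n)$ arithmetic operations. In practice one therefore caps the exponent. Under such a cap, the rule (1) adds nothing to the order of the cost, and its guarantee holds with a constant independent of the dimension.

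**Theorem 5** *Consider the cosine family on $S^d$, and restrict both minima in (1) to $0\le m\le M$, where $M\geq1$. Then $a$, $b$ and $\hat f(X_1),\dots,\hat f(X_n)$ can be computed in $O(M^{d+1}n)$ exact arithmetic operations and comparisons. For all $d\ge1$, $n\ge2$ and bounded $f$,*

$$E\Big(\|\hat f-f\|^2-\min_{m\le M}\|f_m-f\|^2\Big)_+\le C\Big(\frac{\|f\|_\infty}n+\frac{\kappa_M}{n^2}\Big),$$

*where $C$ is an absolute constant.*

**Proof** Let $*$ and $o$ now be minimizers over $I=\{0,\dots,M\}$. Lemma 1 still holds with $\Gamma=D$ and $C_0=1$. The proofs of Lemmas 3 and 4 then apply unchanged and give the inequality.

For the computation, form the moments $\mu_\nu=\frac1n\sum_iX_i^\nu$ for all multi-indices with $|\nu|\le M$. This takes $O(M^{d+1}n)$ operations. By the multinomial theorem,

$$T_m:=\frac1{n^2}\sum_{i,j}K_m(X_i,X_j)=\frac{\kappa_m}{2^m}\sum_{l=0}^m\binom ml\sum_{|\nu|=l}\binom l\nu\mu_\nu^2 .$$

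The inner sums do not depend on $m$, so all the $T_m$ together cost $O(M^{d+1})$.

Let $s_\ell$ be the squared norm of the degree $\ell$ harmonic component of the empirical measure. Then

$$T_m=\sum_{\ell\le m}\lambda_{m,\ell}s_\ell,\qquad\langle f_k,f_m\rangle=\sum_\ell\lambda_{k,\ell}\lambda_{m,\ell}s_\ell,\qquad W_m=\frac{nT_m-\kappa_m}{n-1}.$$

The first system is triangular and non-singular, and it yields the $s_\ell$ in $O(M^2)$ operations. The other two formulas give both criteria in (1), for all $m\le M$, in another $O(M^2)$ operations. Finally, $f_a$ and $f_b$ are evaluated from the same moments as in [8]. □

**Remark** Since $\|f\|_\infty\ge1$, the bound is at most $2C\|f\|_\infty/n$ whenever $\kappa_M\le n$. This allows $M$ of order $n^2$ on $S^1$ and $M=n-1$ on $S^2$, which covers the ranges in which [8] proves convergence of the MISE.

## 7 Conclusions

For bounded densities and the kernel families of section 2, choosing the smoothing parameter from the data costs only $O(1/n)$ in integrated square error. This is the order of the error in estimating a single real parameter. For the cosine estimator the order is optimal. Cross-validation has the best worst case order among rules that select one exponent, and a second exponent closes the gap between the two orders.

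Several questions remain. Our lower bounds are proved only for the cosine family. Theorem 4 concerns the benchmark $\min_mL_m$, and we do not know whether it also holds for $R_*$. We have not optimized the constants or tested the rule numerically. The corresponding problem for the gradient of the density, which matters in the applications of [8], is not treated here.

## References

[1] Audibert J.-Y. *Progressive mixture rules are deviation suboptimal*, Advances in Neural Information Processing Systems, 20 (2007).

[2] Bellec P.C. *Optimal exponential bounds for aggregation of density estimators*, Bernoulli, 23 (2017) pp. 219–248.

[3] Bellec P.C. and Yang D. *The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers*, Proc. 37th International Conference on Machine Learning, 2020.

[4] Berens H. and Li L. *On the de la Vallée Poussin means on the sphere*, Results Math., 24 (1993) pp. 12–26.

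[5] Bowman A.W. *An alternative method of cross-validation for the smoothing of density estimates*, Biometrika, 71 (1984) pp. 353–360.

[6] Brown L.D. and Low M.G. *A constrained risk inequality with applications to nonparametric functional estimation*, Ann. Statist., 24 (1996) pp. 2524–2535.

[7] Dalelane C. *Exact oracle inequality for a sharp adaptive kernel density estimator*, arXiv:math/0504382, 2005.

[8] Eğecioğlu Ö. and Srinivasan A. *Efficient non-parametric estimation of probability density functions*, Department of Computer Science, University of California, Santa Barbara.

[9] Goldenshluger A. and Lepski O. *Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality*, Ann. Statist., 39 (2011) pp. 1608–1632.

[10] Hall P. and Marron J.S. *Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation*, Probab. Theory Related Fields, 74 (1987) pp. 567–581.

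[11] Kanade V., Rebeschini P., and Vaškevičius T. *Exponential tail local Rademacher complexity risk bounds without the Bernstein condition*, arXiv:2202.11461, 2022.

[12] Kneip A. *Ordered linear smoothers*, Ann. Statist., 22 (1994) pp. 835–866.

[13] Lacour C., Massart P., and Rivoirard V. *Estimator selection: a new method with applications to kernel density estimation*, Sankhyā Ser. A, 79 (2017) pp. 298–335.

[14] Lerasle M., Magalhães N., and Reynaud-Bouret P. *Optimal kernel selection for density estimation*, arXiv:1511.02112, 2015.

[15] Móricz F. *Moment inequalities and the strong laws of large numbers*, Z. Wahrsch. Verw. Gebiete, 35 (1976) pp. 299–314.

[16] Pham Ngoc T.M. *Adaptive optimal kernel density estimation for directional data*, arXiv:1808.02361, 2018.

[17] Rigollet P. and Tsybakov A.B. *Linear and convex aggregation of density estimators*, Math. Methods Statist., 16 (2007) pp. 260–280.

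[18] Rudemo M. *Empirical choice of histograms and kernel density estimators*, Scand. J. Statist., 9 (1982) pp. 65–78.

[19] Stone C.J. *An asymptotically optimal window selection rule for kernel density estimates*, Ann. Statist., 12 (1984) pp. 1285–1297.
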